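# Sharp Noise Thresholds for Dequantizing the Quantum Singular Value Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical algorithms for the low-rank Quantum Singular Value Transformation (QSVT) read their input by length-squared sampling. Le Gall showed that such algorithms exist even when each sampling distribution has error $\varepsilon$ in total variation distance. For degree $d$, relative accuracy $\eta$ and an output of constant norm, his theorem requires $\varepsilon=O(\eta^2/d^8)$ and takes time $\tilde O(d^{16}/\eta^6)$. He asked whether the faster algorithms known for exact sampling have robust counterparts.

We determine, up to a constant factor, how much sampling error can be tolerated. Our algorithm tolerates $\varepsilon=\Theta(\eta/d^2)$ and runs in time $O(d^4/\eta^2)$. If $\varepsilon$ is larger by a constant factor, every classical algorithm needs time linear in the dimension. The thresholds are also sharp in the norm of the output and in the oversampling parameter. For errors in Hellinger distance, and matrices that are not almost of rank one, the threshold is $\Theta(\eta/d)$. This matches the robustness guarantee of the quantum circuit itself.

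## 1 Introduction

### 1.1 Background

The QSVT of Gilyén, Su, Low and Wiebe [GSLW19] underlies most quantum algorithms for linear algebra. In its low-rank form, the input consists of a matrix $A\in\mathbb C^{m\times n}$ with $\|A\|_F=1$, a unit vector $b\in\mathbb C^n$, and an even polynomial $\mathfrak p$ of degree $d\ge2$ with $|\mathfrak p|\le1$ on $[-1,1]$. We write
$$v^\star=\mathfrak p(\sqrt{A^\dagger A})\,b,\qquad \mu=\|v^\star\|.$$
The quantum algorithm prepares the state $v^\star/\mu$ in time $\tilde O(d/\mu)$.

Starting with Tang [Tan19], dequantized algorithms have replaced the preparation of a state $u/\|u\|$ by sampling from the distribution $p_u(j)=|u(j)|^2/\|u\|^2$. We consider two classical versions of the quantum task.

- **Approximation.** With probability at least $2/3$, provide query access to a vector $v$ with $\|v-v^\star\|\le\eta\mu$.
- **Sampling.** Output an index whose distribution is within total variation distance $\eta$ of $p_{v^\star}$.

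Chia, Gilyén, Li, Lin, Tang and Wang [CGL+22] solved both tasks in time $\tilde O(d^{16}/(\eta\mu)^6)$. Bakshi and Tang [BT24] construct $v$ in time $\tilde O(d^{12}/(\eta\mu)^4)$, or $\tilde O(d^{11}/(\eta\mu)^2)$ after a linear-time pass over the input. These results assume exact sampling.

### 1.2 Motivation: How much sampling error can be tolerated?

The QSVT circuit calls its state-preparation unitaries $O(d)$ times. If each has error $\vartheta$ in operator norm, the unnormalized output moves by $O(d\vartheta)$. The circuit therefore tolerates errors of order $\eta\mu/d$.

To see whether this robustness yields a quantum advantage, Le Gall [LG23] introduced *approximate* sampling-and-query access. Queries remain exact, but each sampler follows an unknown distribution within total variation distance $\varepsilon$ of the ideal one. (A different approximate model is studied in [MFO26].) He also allowed oversampling by a factor $\phi\ge1$.

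His theorem on the QSVT [LG23, Section 6.2] provides queries to $v$, and samples within distance $\varepsilon'$ of $p_v$. For failure probability $\delta$, the noise condition and the preprocessing time are
$$\varepsilon=O\!\left(\frac{\varepsilon'\eta^2\mu^4}{\phi^3d^8\log(1/\delta)}\right)\qquad\text{and}\qquad \tilde O\!\left(\frac{\phi^6d^{16}\log^3(1/\delta)}{\eta^6\mu^6}\right).$$
This leaves a gap between $d^{-8}$ and the quantum guarantee $d^{-1}$. We know of no earlier result that identifies the true threshold. Le Gall also left open whether the faster iterative algorithms of [BT24, GST22, SM22] have analogues in his model.

### 1.3 Our results

**Total variation distance.** Our main theorem improves both the noise condition and the running time. In particular, it answers Le Gall's question for the QSVT.

**Theorem 1 (informal version).** *Queries to $v$, and samples within distance $\varepsilon'$ of $p_v$, can be provided with noise condition and preprocessing time*
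$$\varepsilon=O\!\left(\frac{\min(\eta\mu,\ \varepsilon'\mu^2)}{\phi d^2}\right)\qquad\text{and}\qquad O\!\left(\frac{\phi^2d^4\log(2/\delta)}{\eta^2\mu^2}\right).$$

**Hellinger distance.** We define the Hellinger distance between $p$ and $\tilde p$ as $\|\sqrt p-\sqrt{\tilde p}\|$. Measuring a state that has Euclidean error $\vartheta$ gives a distribution with Hellinger error at most $\vartheta$. In this metric, classical algorithms match the quantum guarantee.

**Theorem 2 (informal version).** *If $\|A\|\le0.99$, both tasks can be solved, at the cost given by Theorem 1, under Hellinger error $O(\eta\mu/(\sqrt\phi\,d))$.*

**Optimality.** All these noise conditions are best possible.

**Theorem 3 (informal version).** *Each of the following noise levels is a threshold: a constant factor above it, the cost of every classical algorithm grows polynomially with the dimension.*

| | Approximation | Sampling |
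|---|---|---|
| Total variation | $\eta\mu/(\phi d^2)$ | $\eta\mu^2/(\phi d^2)$ |
| Hellinger | $\eta\mu/(\sqrt\phi\,d)$ | $\eta\mu/(\sqrt\phi\,d)$ |

**Comparison with prior works.** The next table takes $\phi=1$ and omits logarithmic factors. For Approximation we credit [LG23] with the weaker condition that its proof needs when no samples from $v$ are requested. The second row applies a generic coupling argument to [BT24]: if an algorithm draws $N$ samples, its output distribution changes by at most $N\varepsilon$.

| | $\varepsilon$ for Approximation | $\varepsilon$ for Sampling | Time to construct $v$ |
|---|---|---|---|
| [LG23] | $\eta\mu/d^4$ | $\eta^3\mu^4/d^8$ | $d^{16}/(\eta\mu)^6$ |
| [BT24] with coupling | $\eta^2\mu^2/d^6$ | $\eta^3\mu^2/d^6$ | $d^{12}/(\eta\mu)^4$ |
| This work | $\eta\mu/d^2$ | $\eta\mu^2/d^2$ | $d^4/(\eta\mu)^2$ |

Theorems 1 and 2 are derived from a result on smooth matrix functions (Theorem 4), whose cost is quartic in the Frobenius norm. Chakrabarti, Herman, Kim and Ozgul [CHKO26] showed that this exponent is necessary even for exact sampling.

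### 1.4 Overview of our techniques

**Simulating the circuit.** A QSVT circuit alternates phase rotations about two subspaces. As in Szegedy's analysis of quantum walks [Sze04], its state can be written as a pair $(x,y)$, with $x$ indexed by columns and $y$ by rows. We simulate the resulting recurrence with fresh samples at every step. As in [GST22, SM22, BT24], the iterate $x$ is stored as a combination of rows. The exact steps are isometries, so errors are never amplified. The coefficients of $x$ have $\ell_1$ norm $O(d)$, which makes the bias $O(\varepsilon d)$ per step and $O(\varepsilon d^2)$ in total.

**Sharing column samples.** Column norms are not available. As in [FKV04], we draw columns from a mixture of sampled rows, but we must also serve rows that will be drawn later. We split each inner product between shared columns and one column drawn from the later row, using the balance heuristic of Veach and Guibas [VG95]. An exchangeability argument bounds the contribution of every column, including the columns favored by a faulty sampler.

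**Amplification.** The usual way to amplify the success probability compares the distances between candidate outputs. At the threshold noise level, the standard estimates of these distances are too biased. We instead discard unusually long vectors by a coarse randomized test and average the others.

## 2 Preliminaries

### 2.1 Notations and general definitions

Arithmetic operations, elementary functions and accesses to the input have unit cost. We use the convention $0/0=0$. The letter $\tau$ denotes a sufficiently small positive absolute constant, which may differ between statements. As in prior works, $\mu>0$ is known; a known lower bound can be used in its place.

The following definition covers both of our noise models.

**Definition 1.** A distribution $\tilde p$ is *$(\varepsilon,h)$-close* to $p$ if every function $g\ge0$ satisfies
$$\sum_j|\tilde p(j)-p(j)|\,g(j)\le2\varepsilon\max_j g(j)+h\Big(\sum_jp(j)g(j)^2\Big)^{1/2}.\tag{1}$$

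Total variation distance $\varepsilon$ implies $(\varepsilon,0)$-closeness. Hellinger distance $\vartheta$ implies $(\vartheta^2/2,2\vartheta)$-closeness, because $|\tilde p-p|\le\Delta^2+2\Delta\sqrt p$ for $\Delta=|\sqrt{\tilde p}-\sqrt p|$. By concavity of the square root, closeness is preserved under mixtures.

Put $\kappa=2\varepsilon+h^2/2$. From $\sum pg^2\le\max g\cdot\sum pg$ and the inequality of arithmetic and geometric means, (1) implies
$$\sum_j|\tilde p(j)-p(j)|\,g(j)\le\frac12\sum_jp(j)g(j)+\kappa\max_jg(j).\tag{2}$$

We will use two known results. The first computes the phases of quantum signal processing.

**Lemma 1** ([ALM+24, Section 1.1 and Theorem 2]). *Let $Z=\mathrm{diag}(1,-1)$ and*
$$V(\sigma)=\begin{pmatrix}\sigma&\mathrm i\sqrt{1-\sigma^2}\\ \mathrm i\sqrt{1-\sigma^2}&\sigma\end{pmatrix}.$$
*For every real even polynomial $f$ of degree $2D\ge2$ with $|f|\le1/2$ on $[-1,1]$, there are real numbers $\psi_0,\dots,\psi_{2D}$ such that the upper-left entry $u(\sigma)$ of*
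$$e^{\mathrm i\psi_{2D}Z}V(\sigma)\,e^{\mathrm i\psi_{2D-1}Z}\cdots V(\sigma)\,e^{\mathrm i\psi_0Z}$$
*satisfies $\operatorname{Im}u=f$ on $[0,1]$. They can be computed to precision $\gamma$ in time $O(D^4+D\log^2(D/\gamma))$.*

The second is Bernstein's inequality in Hilbert spaces.

**Lemma 2** (see [Pin94, Section 3]). *Let $X$ be a random vector with $\mathbb E\|X\|^k\le\frac12k!\,\varsigma^2L^{k-2}$ for all integers $k\ge2$. With probability at least $1-\delta$, the mean of $N$ independent copies of $X$ differs from $\mathbb EX$ in norm by*
$$O\big(\varsigma\sqrt{\log(2/\delta)/N}+L\log(2/\delta)/N\big).$$

### 2.2 Sampling-and-query access to vectors and matrices

**Definition 2.** We have *$(\varepsilon,h)$-approximate access to $b$ through $\bar b$* if $|\bar b(j)|\ge|b(j)|$ for all $j$, we can query the entries of both vectors and the norm $\|\bar b\|$, and we can sample from a distribution $(\varepsilon,h)$-close to $p_{\bar b}$.

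We have such access to $A$ through $\bar A$ if we have it for each row (zero rows of $\bar A$ need no sampler), we know $\|\bar A\|_F$, and we can sample from a distribution $\tilde q$ that is $(\varepsilon,h)$-close to
$$q(i)=\|\bar A(i,\cdot)\|^2/\|\bar A\|_F^2.$$

The sampling distributions are fixed and unknown, and samples are independent. When $h=0$ and $\|\bar A\|_F^2=\phi\|A\|_F^2$, this is the access $\mathsf{OSQ}_{\varepsilon,\phi}(A)$ of [LG23], and similarly for $b$. The case $\phi=1$ is written $\mathsf{SQ}_\varepsilon$. Our output model is also taken from [LG23].

**Definition 3.** Implementing $\mathsf{RSQ}_{\varepsilon',\delta',\eta'}(v)$ means supporting three operations: querying an entry of $v$; sampling from a distribution within total variation distance $\varepsilon'$ of $p_v$; and estimating $\|v\|$ to relative error $\eta'$. The last two may fail with probability $\delta'$.

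## 3 Warming-Up: Linear Combinations of Rows

In Sections 3–5 we assume $(\varepsilon,h)$-approximate access to $A$ and $b$, where $\|b\|\le1$. We make no assumption on $\|A\|_F$, and we fix a number $F\ge\max(1,\|\bar A\|_F,\|\bar b\|)$. Define
$$a_0=\frac bF,\quad p_0=p_{\bar b},\qquad a_i=\frac{A(i,\cdot)^\dagger}{F\sqrt{q(i)}},\quad p_i=p_{\bar A(i,\cdot)}\quad(1\le i\le m).$$
Let $\tilde p_i$ be the distribution of the sampler for $p_i$. If $q(i)=0$, we set $a_i=0$ and let $p_i=\tilde p_i$ be the point mass at $1$. Then $a_i(j)$ and $p_i(j)$ can be computed in constant time, and
$$|a_i(j)|^2\le p_i(j),\qquad \|a_i\|\le1,\qquad A^\dagger A=F^2\sum_{i\ge1}q(i)\,a_ia_i^\dagger.\tag{3}$$

**Definition 4.** A *description* of length $\ell$ is an expression $x=\sum_{l=1}^\ell w_la_{i_l}$. Its *weight* is $W=\sum_l|w_l|$, and its *envelope* is the distribution $\rho=\sum_l|w_l|p_{i_l}/W$.

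The same mixture $\tilde\rho$ of the $\tilde p_{i_l}$ is $(\varepsilon,h)$-close to $\rho$. Sampling from $\tilde\rho$, and computing $x(j)$ or $\rho(j)$, each cost $O(\ell)$. By Cauchy–Schwarz,
$$|x(j)|^2\le W^2\rho(j).\tag{4}$$

The next two propositions adapt the rejection sampler and the two-sided product estimator of [LG23, Sections 5.1 and 4.2] to descriptions.

**Proposition 1.** *Suppose we have a description of $x\ne0$ of length $\ell$ and weight $W$, and know $\varphi\ge W^2/\|x\|^2$. If*
$$2\varepsilon\varphi+h\sqrt\varphi\le\varepsilon'/2\qquad\text{and}\qquad\varepsilon'\le\eta'\le1,$$
*then we can implement $\mathsf{RSQ}_{\varepsilon',\delta',\eta'}(x)$ at cost $O(\ell\varphi\log(2/\delta')/\eta'^2)$.*

*Proof.* Draw $j\sim\tilde\rho$ and accept it with probability $g(j)=|x(j)|^2/(W^2\rho(j))\le1$. Put
$$\alpha=\sum_j\rho(j)g(j)=\|x\|^2/W^2\ge1/\varphi.$$
By (1), $\sum|\tilde\rho-\rho|g\le2\varepsilon+h\sqrt\alpha\le\varepsilon'\alpha/2$. The acceptance probability $\tilde\alpha$ thus satisfies $|\tilde\alpha-\alpha|\le\varepsilon'\alpha/2$.

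An accepted index has distribution $\tilde\rho g/\tilde\alpha$. Its total variation distance from $p_x=\rho g/\alpha$ is at most
$$\frac{\sum|\tilde\rho-\rho|g+|\tilde\alpha-\alpha|}{2\alpha}\le\varepsilon'.$$
With probability $1-\delta'$, a sequence of $O(\varphi\log(2/\delta')/\eta'^2)$ trials contains an acceptance and determines $\tilde\alpha$ to relative error $\eta'/3$. This determines $\alpha$, and hence $\|x\|=W\sqrt\alpha$, to relative error $\eta'$. ∎

**Proposition 2.** *Let $h=0$. After processing a description of $x$ in time $O(\ell)$, we can estimate any product $a_i^\dagger x$ to within $(2\varepsilon+\xi)W$, with probability $0.99$, in time $O(1/\xi^2)$, for any $\xi\in(0,1]$.*

*Proof.* Using an alias table, choose $l$ with probability $|w_l|/W$ and put $t=i_l$. Draw $j\sim(\tilde p_i+\tilde p_t)/2$ and output
$$W\,\frac{w_l}{|w_l|}\cdot\frac{2\,a_i(j)^*a_t(j)}{p_i(j)+p_t(j)}.$$
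By (3), this has modulus at most $W$. It is unbiased under exact sampling, so its bias is at most $2\varepsilon W$. Average $O(1/\xi^2)$ copies and apply Chebyshev's inequality. ∎

## 4 Simulating a Phase Sequence using Approximate Samples

### 4.1 The recurrence

A *phase sequence* of length $D$ is a list $\mathbf z=(z_1,z_1',\dots,z_D,z_D')$ of complex numbers of modulus one. Let $T$ be a linear map from $\mathbb C^n$ to a Hilbert space. Starting from $x_0=b$ and $y_0=0$, define
$$y_k=z_ky_{k-1}+(z_k-1)Tx_{k-1},\qquad x_k=z_k'x_{k-1}+(z_k'-1)T^\dagger y_k.\tag{5}$$
By induction, $x_D=P_{\mathbf z}(\sqrt{T^\dagger T})\,b$ for an even polynomial $P_{\mathbf z}$ that depends only on $\mathbf z$.

**Lemma 3.** *If $\|T\|\le3/4$, the expression*
$$\|(x,y)\|_T^2=\|x\|^2+\|y\|^2+2\operatorname{Re}\langle y,Tx\rangle$$
*defines a Hilbert norm with $\|x\|,\|y\|\le2\|(x,y)\|_T$. Both updates in (5) are linear isometries for this norm.*

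*Proof.* The expression is at least $\frac14(\|x\|^2+\|y\|^2)$. It also equals $\|y+Tx\|^2+\|x\|^2-\|Tx\|^2$. The first update fixes $x$ and multiplies $y+Tx$ by $z_k$, so it preserves this quantity. The second update is symmetric. ∎

**Lemma 4.** *Let $\mathfrak p$ be even, of degree at most $2D$, and bounded by $1$ on $[-1,1]$. In time $O(D^4+D\log^2(D/\gamma))$ we can find at most eight phase sequences $\mathbf z_t$ of length $D$, and coefficients with $\sum_t|c_t|\le4$, such that $|\mathfrak p-\sum_tc_tP_{\mathbf z_t}|\le\gamma$ on $[-1,1]$.*

*Proof.* Consider a product as in Lemma 1. Put $e=(1,0)^{\mathsf T}$ and $e'=Ve$, so that $e^\dagger e'=\sigma$.

Up to a scalar of modulus one, every diagonal unitary $\Phi$ has the form $I+(z'-1)ee^\dagger$. Since $V=ZV^\dagger Z$, we have $V\Phi V=[V(\Phi Z)V^\dagger]Z$. Up to such a scalar, the bracket has the form $I+(z-1)e'e'^\dagger$.

On a vector $xe+ye'$, these two kinds of matrices act as the two updates in (5), with the scalar $\sigma$ in place of $T$. Starting from $x_0=1$, we get
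$$u(\sigma)=\omega\,(x_{D-1}+\sigma y_D),$$
where $|\omega|=1$ and neither $\omega$ nor the phases depend on $\sigma$. The quantity $x_{D-1}+\sigma y_D$ is half the difference between the values of $x_D$ for $z'_D=1$ and $z'_D=-1$. Conjugating $\omega$ and the phases gives $u^*$. Hence $2\operatorname{Im}u$ is a combination of four polynomials $P_{\mathbf z}$ with coefficients of modulus $1/2$.

Apply this to $\frac12\operatorname{Re}\mathfrak p$ and $\frac12\operatorname{Im}\mathfrak p$, computing the angles to precision $\gamma/(12D)$. Shorter sequences are padded with ones. A constant is a multiple of the polynomial of the all-ones sequence. ∎

### 4.2 Probes

For the rest of Section 4 and in Section 5, assume $\|A\|\le1/2$ and write
$$\Lambda=DF,\qquad\beta=\varepsilon\Lambda^2+h\Lambda,\qquad M=\lceil100\Lambda^2\rceil.$$
We assume $\beta\le1/300$, which implies $\kappa\Lambda^2\le1/150$. The *size* $s$ of a description is defined by
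$$s^2=\|x\|^2+W^2/\Lambda^2.$$

Let $L^2(\tilde q)$ be the space of functions on rows with $\|y\|^2=\sum_i\tilde q(i)|y(i)|^2$. From now on $T\colon\mathbb C^n\to L^2(\tilde q)$ is the map
$$(Tx)(i)=Fa_i^\dagger x,\qquad T^\dagger y=F\sum_i\tilde q(i)y(i)a_i.$$
By (2) and (3), $\|Tx\|^2\le\frac32\|Ax\|^2+\kappa F^2\|x\|^2$. Thus $\|T\|\le3/4$, and Lemma 3 applies.

The following object is our estimator of $Tx$.

**Definition 5.** A *probe* of a description $x=\sum_lw_la_{i_l}$ is generated as follows.

1. Draw independent rows $r_1,\dots,r_M\sim\tilde q$.
2. With probability $1/2$ put $t=r_1$. Otherwise choose $l$ with probability $|w_l|/W$ and put $t=i_l$.
3. Draw a column $J\sim\tilde p_t$.

The probe determines the functions
$$S(j)=\sum_{k=1}^Mp_{r_k}(j)+M\rho(j),\qquad K(i,j)=\frac{F\,a_i(j)^*x(j)}{S(j)+p_i(j)},$$
$$\pi(i)=2M\,K(i,J)+\sum_j\tilde p_i(j)K(i,j).$$

We cannot compute the last sum, but one sample from $\tilde p_i$ estimates it without bias. Part (c) below shows that one sample is enough.

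**Lemma 5.** *For a probe of a description of size $s$, and an independent row $i\sim\tilde q$:*

- *(a)* $\mathbb E\|\pi\|^2\le4F^2s^2$;
- *(b)* $\|\mathbb E\pi-Tx\|\le5\beta s/D$;
- *(c)* $\mathbb E\sum_j\tilde p_i(j)|K(i,j)|^2\le3F^2s^2/(2M)$.

*Proof.* Conditioned on $(r_1,t)$, the $M$ rows $i,r_2,\dots,r_M$ are independent and identically distributed. By symmetry, every fixed column $j$ satisfies
$$\mathbb E\left[\frac{p_i(j)}{S(j)+p_i(j)}\,\middle|\,r_1,t\right]\le\mathbb E\left[\frac{p_i(j)}{p_i(j)+\sum_{k\ge2}p_{r_k}(j)}\right]\le\frac1M.$$
By (3),
$$|K(i,j)|^2\le F^2\cdot\frac{p_i(j)}{S(j)+p_i(j)}\cdot\frac{|x(j)|^2}{S(j)+p_i(j)},$$
and by (4) the last factor is at most $W^2/M$. Put $G(j)=\mathbb E[|K(i,j)|^2\mid r_1,t]^{1/2}$. The two displays give
$$|K(i,j)|\le\frac{FW}{\sqrt M},\qquad G(j)\le\frac{FW}M,\qquad\mathbb E\sum_j\big(S(j)+p_i(j)\big)|K(i,j)|^2\le\frac{F^2\|x\|^2}M.\tag{6}$$

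The function $K$ is symmetric in $r_1,\dots,r_M$ and does not involve the choice made in Step 2. In the expectation of $p_t(j)$ times a function of $K$, we may therefore replace $p_t(j)$ by $S(j)/(2M)$. In particular,
$$\mathbb E\sum_jp_t(j)G(j)^2\le\frac{F^2\|x\|^2}{2M^2}.\tag{7}$$

*Part (c).* Apply (2) to $\tilde p_i$ with $g=|K(i,\cdot)|^2$. By (6), the expectation is at most $(F^2/M)(\frac32\|x\|^2+\kappa W^2)\le3F^2s^2/(2M)$.

*Part (a).* Conditioned on $(r_1,t)$, the column $J$ is independent of $i,r_2,\dots,r_M$. By (2), (6) and (7),
$$\mathbb E|2MK(i,J)|^2=4M^2\,\mathbb E\sum_j\tilde p_t(j)G(j)^2\le3F^2\|x\|^2+4\kappa F^2W^2\le3F^2s^2.$$
By (c), the other term of $\pi(i)$ has second moment at most $0.015F^2s^2$. The claim follows since $\sqrt3+\sqrt{0.015}<2$.

*Part (b).* We have $(Tx)(i)=\sum_j(S(j)+p_i(j))K(i,j)$ for every probe. Using the replacement above, for each fixed $i$,
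$$(\mathbb E\pi-Tx)(i)=2M\,\mathbb E\sum_j(\tilde p_t-p_t)(j)K(i,j)+\mathbb E\sum_j(\tilde p_i-p_i)(j)K(i,j).$$
By Jensen's inequality, the first term has norm at most $2M\,\mathbb E\sum_j|\tilde p_t-p_t|(j)\,G(j)$ in $L^2(\tilde q)$. By (1), (6) and (7), this is at most $4\varepsilon FW+\sqrt2\,hF\|x\|$.

By (1) and (6), the second term has norm at most $(2\varepsilon FW+hF\|x\|)/\sqrt M$. The sum is at most $5F(\varepsilon\Lambda+h)s=5\beta s/D$. ∎

### 4.3 The simulation

The procedure below stores $x_k$ as a description and $y_k$ as a formal combination of probes.

> **Procedure Simulate.** Put $B=\lceil10^4DF^2\rceil$, $x_0=Fa_0$ and $y_0=0$. For $k=1,\dots,D$:
>
> 1. Generate $B$ independent probes of $x_{k-1}$ and set
> $$y_k=z_ky_{k-1}+\frac{z_k-1}B\sum_{\text{new probes}}\pi.$$
> Thus $y_k=\sum_{\nu=1}^{kB}c_\nu\pi_\nu$ with $|c_\nu|\le2/B$.
> 2. Repeat $B$ times independently: draw $i\sim\tilde q$, $j\sim\tilde p_i$ and a uniform $\nu'\in\{1,\dots,kB\}$, and compute
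> $$\hat y=2M\sum_{\nu=1}^{kB}c_\nu K_\nu(i,J_\nu)+kB\,c_{\nu'}K_{\nu'}(i,j).$$
> 3. Summing over these $B$ repetitions, set
> $$x_k=z_k'x_{k-1}+\frac{z_k'-1}B\sum F\hat y\,a_i.$$
>
> Output the description of $x_D$.

**Proposition 3.** *Procedure Simulate runs in time $O(\Lambda^4)$. Its output has length $O(\Lambda^2)$ and size $s$ with $\mathbb Es^2\le144$. Moreover,*
$$\|\mathbb Ex_D-P_{\mathbf z}(\sqrt{A^\dagger A})\,b\|\le300\beta.$$

*Proof.* **Running time.** There are $DB=O(\Lambda^2)$ probes and as many estimates $\hat y$. Every description has length at most $1+DB$, and we keep all of them. Generating a probe, and storing $x(J)$ and $S(J)$ with it, costs $O(M+DB)=O(\Lambda^2)$. Each value $K_\nu(i,J_\nu)$ then costs $O(1)$, and the single value $K_{\nu'}(i,j)$ costs $O(\Lambda^2)$. The total is $O(\Lambda^4)$.

**Second moments.** The iterates follow (5) with additive errors $\zeta_k$ in $y_k$ and $\zeta'_k$ in $x_k$. Let $s_k$ be the size of $x_k$. We prove by induction that
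$$\mathbb Es_k^2\le144,\qquad\mathbb E|\hat y|^2\le25\ \text{ in round }k.\tag{8}$$
The base case is $s_0^2\le2$.

We first record what (8) implies for the errors. Split $\zeta_k$ into its conditional mean given the past and a centered part. If $\mathbb Es_{k-1}^2\le144$, Lemma 5(b) bounds the root mean square of the conditional mean by $120\beta/D$. Lemma 5(a) bounds the second moment of the centered part by $(4/B)\cdot4F^2\cdot144=2304F^2/B$.

Given $i$ and everything that precedes Step 2, the estimate $\hat y$ has mean $y_k(i)$. Hence $\zeta_k'$ is centered. If $\mathbb E|\hat y|^2\le25$ in round $k$, then $\mathbb E\|\zeta'_k\|^2\le100F^2/B$.

By Lemma 3, after any update the state is a sum of images of $(b,0)$ and of the earlier errors under deterministic isometries. The centered errors are martingale differences, so their images are orthogonal in expectation. Whenever the errors made so far obey the bounds above, the current state therefore satisfies
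$$\big(\mathbb E\|(x,y)\|_T^2\big)^{1/2}\le1+120\beta+\sqrt{2404DF^2/B}\le2.\tag{9}$$

Now assume (8) up to round $k-1$. Then (9) applies to $(x_{k-1},y_k)$, so $\mathbb E\|y_k\|^2\le16$. Given $i$ and the past, only the last term of $\hat y$ is random. Since $|kBc_{\nu'}|\le2D$, Lemma 5(c) gives
$$\mathbb E|\hat y|^2\le\mathbb E\|y_k\|^2+4D^2\cdot\frac{3F^2}{2M}\cdot144\le25.$$
Consequently (9) also applies to $(x_k,y_k)$, and $\mathbb E\|x_k\|^2\le16$.

The weight of $x_k$ is at most $F+(2F/B)\sum|\hat y|$, where the sum has $kB$ terms. Its root mean square is thus at most $F+10kF\le11\Lambda$. Therefore $\mathbb Es_k^2\le16+121\le144$, which completes the induction.

**Bias.** The means $(\mathbb Ex_k,\mathbb Ey_k)$ follow (5) with an error of norm at most $120\beta/D$ per round.

Let $T_0$ be given by the same formula as $T$, but viewed as a map into $L^2(q)$. Then $T_0^\dagger T_0=A^\dagger A$ by (3). Let $(x_k^\circ,y_k^\circ)$ solve (5) for $T_0$, with $y_k^\circ$ defined pointwise on all rows. Lemma 3 gives $\|x_k^\circ\|\le2$ and $\|y_k^\circ\|_{L^2(q)}\le2$. From (5) we also get $\max_i|y_k^\circ(i)|\le4\Lambda$. By (1),
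$$\|T^\dagger y_k^\circ-T_0^\dagger y_k^\circ\|\le F\sum_i|\tilde q(i)-q(i)|\,|y_k^\circ(i)|\le F(8\varepsilon\Lambda+2h)\le8\beta/D.$$
Thus $(x_k^\circ,y_k^\circ)$ follows the recurrence for $T$ with error at most $16\beta/D$ per round. Comparing the two sequences by Lemma 3 yields
$$\|\mathbb Ex_D-x_D^\circ\|\le2(120+16)\beta\le300\beta.\qquad∎$$

## 5 Technical Tools

### 5.1 From bounded variance to high probability

**Lemma 6.** *Let $x$ denote the output of Procedure Simulate, and let $\gamma,\delta\in(0,1]$. In time $O(\Lambda^4\log(2/\delta)/\gamma^2)$ we can compute a description of length $O(\Lambda^2\log(2/\delta)/\gamma^2)$. With probability at least $1-\delta$, it has weight $O(\Lambda)$ and represents a vector within $O(\gamma)$ of $\mathbb Ex$.*

*Proof.* We filter each output $x$ as follows. If $W>\Lambda/\gamma$, discard it. Otherwise perform $\lceil\Lambda^2\rceil$ independent trials. A trial draws $j\sim\tilde\rho$ and raises an alarm with probability
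$$g(j)=\frac{\gamma^2|x(j)|^2}{\Lambda^2\rho(j)}\le\frac{\gamma^2W^2}{\Lambda^2}\le1.$$
Discard $x$ if any alarm is raised. The filter costs $O(\Lambda^4)$. Let $(x',W')$ equal $(x,W)$ if $x$ is kept, and $(0,0)$ otherwise.

By (2), the alarm probability $\alpha$ of one trial satisfies
$$\tfrac12\gamma^2\|x\|^2-1\le\Lambda^2\alpha\le\tfrac32\gamma^2s^2.$$
The upper bound shows that a given description is discarded with probability at most $3\gamma^2s^2$. This also holds when $W>\Lambda/\gamma$, since then $\gamma s>1$. Cauchy–Schwarz and $\mathbb Es^2\le144$ give $\|\mathbb Ex'-\mathbb Ex\|\le250\gamma$.

The lower bound shows that a given description is kept with probability at most $e^{1-\gamma^2\|x\|^2/2}\le e^{3/2-\gamma\|x\|}$. Hence
$$\mathbb E\big[\|x'\|^2e^{\gamma\|x'\|}\big]\le144e^{3/2}.$$
The same bound holds with $W'/\Lambda$ in place of $\|x'\|$, because $W'/\Lambda\le1/\gamma$. Expanding the exponential shows that both $x'$ and $W'/\Lambda$ satisfy the hypothesis of Lemma 2 with $\varsigma=O(1)$ and $L=1/\gamma$.

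Output the mean of $\lceil\log(4/\delta)/\gamma^2\rceil$ independent copies of $x'$. Its weight is the mean of the corresponding copies of $W'$, and $\mathbb EW'\le12\Lambda$. Lemma 2 gives both claims. ∎

Applying Proposition 3 and Lemma 6 to each sequence from Lemma 4, and rescaling $\gamma$ and $\delta$ by constants, proves the following.

**Proposition 4.** *Let $\mathfrak p$ be even, of degree at most $2D$, and bounded by $1$ on $[-1,1]$. If $\beta\le\tau\gamma$, we can compute a description of a vector within $\gamma$ of $\mathfrak p(\sqrt{A^\dagger A})b$, with the time, length, weight and success probability of Lemma 6.*

### 5.2 From polynomials to smooth functions

Approximating a function by a single polynomial would make the degree depend on $\gamma$ and reduce the tolerance. We avoid this loss with a telescoping sum, as in multilevel Monte Carlo methods [Gil08].

**Theorem 4.** *Assume $(\varepsilon,h)$-approximate access to $A$ and $b$, where $\|A\|\le1/2$, $\|b\|\le1$ and $F\ge\max(1,\|\bar A\|_F,\|\bar b\|)$. Let $D\ge1$ be an integer. Let $f$ be an even $C^3$ function on $[-1,1]$ that can be evaluated in time $O(D)$ and satisfies $|f^{(k)}|\le D^k$ for $0\le k\le3$. Let $\gamma,\delta\in(0,1]$ and suppose*
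$$\varepsilon D^2F^2+hDF\le\tau\gamma.$$
*In time $O(D^4F^4\log(2/\delta)/\gamma^2)$ we can compute a description of length $O(D^2F^2\log(2/\delta)/\gamma^2)$. With probability at least $1-\delta$, it has weight $O(DF)$ and represents a vector within $\gamma$ of $f(\sqrt{A^\dagger A})b$.*

*Proof.* The function $\theta\mapsto f(\cos\theta)$ has third derivative $O(D^3)$. By Jackson's theorem, it is within $O((D/N)^3)$ of a trigonometric polynomial of degree $N$.

To compute such an approximation, take the discrete convolution on the nodes $2\pi k/(4N)$ with the de la Vallée Poussin kernel $2\mathcal F_{2N}-\mathcal F_N$. Here $\mathcal F_N\ge0$ is the Fejér kernel of degree $N-1$. This operator has norm at most $3$, reproduces polynomials of degree at most $N$, and commutes with $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi$. For $N\ge D$ we thus obtain, in time $O(N^2)$, an even polynomial $f_N$ of degree less than $2N$ with
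$$|f_N-f|\le C_0(D/N)^3\quad\text{on }[-1,1].$$

Let $L\ge0$ be the least integer with $C_08^{-L}\le\gamma/2$. Put $\mathfrak p_0=f_D$ and $\mathfrak p_l=f_{2^lD}-f_{2^{l-1}D}$ for $1\le l\le L$. Then $|\mathfrak p_l|\le C_18^{-l}$ for an absolute constant $C_1$.

Apply Proposition 4 to $8^l\mathfrak p_l/C_1$ with degree parameter $2^lD$, accuracy $\gamma_l=c\,6^l\gamma$ and failure probability $2^{-l-1}\delta$. Since $8^L=O(1/\gamma)$, a small constant $c$ ensures $\gamma_l\le1$. The noise parameter at level $l$ is at most $4^l\beta$, so the hypothesis of Proposition 4 holds when $\tau$ is small enough.

Multiply the result at level $l$ by $C_18^{-l}$ and add the results. For small $c$, the total error is at most
$$\gamma/2+\sum_lC_18^{-l}\gamma_l\le\gamma.$$
The weight is $\sum_lO(8^{-l}2^lDF)=O(DF)$. Relative to the claimed bounds, level $l$ contributes a factor $O((l+1)(16/36)^l)$ to the time and $O((l+1)(4/36)^l)$ to the length. Both series converge. Computing the polynomials costs $O(D^2\gamma^{-2/3})$. ∎

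## 6 Applications

In Sections 6.1 and 6.2 we return to the problem of Section 1.1. Thus $\|A\|_F=\|b\|=1$ and $F=\sqrt\phi$.

We apply Theorem 4 to the matrix $A/2$ and the function $x\mapsto f(2x)$. After rescaling by a constant, this handles every even $f$ with $|f^{(k)}|=O(D^k)$ on $[-2,2]$ for $k\le3$. A description with respect to $A/2$ gives one with respect to $A$ of no larger weight.

The polynomial $\mathfrak p$ need not meet these bounds near or beyond $\pm1$. However, at most one singular value of $A$ is close to $1$, and we treat it separately.

### 6.1 Estimating the largest singular value

Fix an even, piecewise polynomial $C^3$ function $\chi\colon\mathbb R\to[0,1]$ that equals $0$ for $|x|\le0.99$ and $1$ for $|x|\ge0.995$. Let $\lambda$ be the largest eigenvalue of $A^\dagger A$, let $u$ be a unit eigenvector for it, and put $\alpha=\chi(\sqrt\lambda)\,u^\dagger b$. Since $\operatorname{Tr}A^\dagger A=1$,
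$$\chi(\sqrt{A^\dagger A})\,b=\alpha u.$$

**Lemma 7.** *Let $h=0$, $\xi\in(0,1]$ and $\varepsilon\phi\le\tau\xi$. In time $O(\phi^2\log(2/\delta)/\xi^2)$ we can compute $\hat\lambda\in[0,1]$ such that $|\alpha|\,|\hat\lambda-\lambda|=O(\xi)$ with probability at least $1-\delta$.*

*Proof.* Every output is correct if $\alpha=0$, so we may assume $\lambda>0.98$. Apply Theorem 4 to the functions $\chi$ and $\sigma\mapsto\sigma^2\chi(\sigma)$, with $D=O(1)$. With probability $1-\delta/2$ this gives descriptions of weight $O(F)$ such that
$$\|x-\alpha u\|\le\xi,\qquad\|x'-\lambda\alpha u\|\le\xi.$$

**Finding a test row.** Call row $i$ *good* if $|a_i^\dagger u|^2\ge\|a_i\|^2/2$ and $\|a_i\|^2\ge1/(50\phi)$. A trial draws $i\sim\tilde q$ and $j\sim\tilde p_i$, and accepts $i$ with probability $|a_i(j)|^2/p_i(j)$.

Under exact sampling, a trial returns $i$ with probability $q(i)\|a_i\|^2$. These probabilities sum to $1/\phi$. The rows violating the first condition contribute at most
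$$2\sum_iq(i)\big(\|a_i\|^2-|a_i^\dagger u|^2\big)=2(1-\lambda)/\phi\le0.04/\phi.$$
Those violating the second contribute at most $0.02/\phi$. Sampling errors change the probability of any event by at most $2\varepsilon\le0.01/\phi$. With probability at least $0.9$, therefore, $\lceil5\phi\rceil$ trials accept some row and the first accepted row is good.

**Estimating the ratio.** For a good row $i$, apply Proposition 2 with accuracy parameter $\xi/\phi$. This gives estimates $\theta$ and $\theta'$ of $a_i^\dagger x$ and $a_i^\dagger x'$, with errors $O(\xi/F)=O(\xi|a_i^\dagger u|)$. Hence
$$\frac\theta{a_i^\dagger u}=\alpha+O(\xi),\qquad\frac{\theta'}{a_i^\dagger u}=\lambda\alpha+O(\xi).$$
Take the point of $[0,1]$ closest to $\theta'/\theta$, or $0$ if this ratio is undefined or no row was accepted. If $|\alpha|$ exceeds a large constant times $\xi$, this point is within $O(\xi/|\alpha|)$ of $\lambda$. Otherwise every point of $[0,1]$ is correct.

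The last two steps cost $O(\phi^2/\xi^2)$ and succeed with probability at least $0.88$. Repeat them $O(\log(2/\delta))$ times and output the median. ∎

### 6.2 Dequantizing the Quantum Singular Value Transformation

**Theorem 1 (formal statement).** *Let $A,b,\mathfrak p$ be as in Section 1.1, and assume $\mathsf{OSQ}_{\varepsilon,\phi}(A)$ and $\mathsf{OSQ}_{\varepsilon,\phi}(b)$. Let $\eta\in(0,1/2]$ and $\varepsilon',\delta\in(0,1]$, and suppose*
$$\varepsilon\le\tau\,\frac{\min(\eta\mu,\ \varepsilon'\mu^2)}{\phi d^2}.$$
*There is a classical algorithm with preprocessing time $O(\phi^2d^4\log(2/\delta)/(\eta\mu)^2)$ for which the following holds with probability at least $1-\delta$. It determines a vector $v$ with $\|v-v^\star\|\le\eta\mu$. For all $\delta'\in(0,1]$ and $\eta'\in[\varepsilon',1]$, it implements $\mathsf{RSQ}_{\varepsilon',\delta',\eta'}(v)$ at cost*
$$O\!\left(\frac{\phi^2d^4\log(2/\delta)\log(2/\delta')}{\eta^2\eta'^2\mu^4}\right).$$

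The restriction $\eta'\ge\varepsilon'$ does not appear in [LG23]. It accounts for the bias of the acceptance rate from which the norm is estimated. The norm estimate in [LG23, Section 5.1] treats that rate as unbiased, which is guaranteed only for $\varepsilon=0$.

**Theorem 2 (formal statement).** *If $\|A\|\le0.99$, the conclusion of Theorem 1 also holds when the bound on $\varepsilon$ is replaced by the assumption that every sampler has Hellinger error*
$$\vartheta\le\tau\,\frac{\min(\eta,\varepsilon')\,\mu}{\sqrt\phi\,d}.$$

*Proof of Theorems 1 and 2.* Put $f=(1-\chi)\mathfrak p$, so that
$$v^\star=f(\sqrt{A^\dagger A})\,b+\mathfrak p(\sqrt\lambda)\,\alpha u.$$
Bernstein's inequality for polynomials, applied on three nested intervals, gives $|\mathfrak p^{(k)}|=O(d^k)$ on $[-0.995,0.995]$ for $k\le3$. Since $f$ vanishes outside this interval, $|f^{(k)}|=O(d^k)$ on $[-2,2]$.

Let $\gamma=c\eta\mu$ for a small constant $c$. Theorem 4 gives vectors $v_1$ and $v_2$ within $\gamma$ of $f(\sqrt{A^\dagger A})b$ and $\alpha u$, respectively. Lemma 7 with $\xi=\gamma/d^2$ gives $\hat\lambda$. We run each of these steps with failure probability $\delta/3$. Each requires $\varepsilon\phi d^2=O(\gamma)$ and takes time $O(\phi^2d^4\log(2/\delta)/\gamma^2)$. Set
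$$v=v_1+\mathfrak p\big(\sqrt{\hat\lambda}\big)\,v_2.$$

By Markov's inequality for polynomials, the map $t\mapsto\mathfrak p(\sqrt t)$ is $d^2$-Lipschitz on $[0,1]$. Therefore
$$\|v-v^\star\|\le2\gamma+d^2|\alpha|\,|\hat\lambda-\lambda|=O(\gamma),$$
which is at most $\eta\mu$ for small $c$.

The description of $v$ has weight $O(d\sqrt\phi)$ and length $O(\phi d^2\log(2/\delta)/(\eta\mu)^2)$. Since $\|v\|\ge\mu/2$, Proposition 1 applies with $\varphi=O(\phi d^2/\mu^2)$. This proves Theorem 1.

For Theorem 2 we have $\alpha=0$, so we take $v=v_1$ and do not use Lemma 7. The samplers are $(\vartheta^2/2,2\vartheta)$-close to the ideal ones. Theorem 4 then requires $\vartheta d\sqrt\phi=O(\gamma)$, and Proposition 1 requires $\vartheta\sqrt\varphi=O(\varepsilon')$. Both follow from the hypothesis. ∎

These theorems solve Approximation directly. To solve Sampling, use accuracy $\eta/4$ and take $\varepsilon'=\eta/4$, $\eta'=1$ and $\delta=\delta'=\eta/8$. The total variation distance between $p_v$ and $p_{v^\star}$ is at most $2\|v-v^\star\|/\mu\le\eta/2$, so the overall error is at most $\eta$. This attains all four noise levels listed in Theorem 3.

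### 6.3 Recommendation systems

Assume $\mathsf{SQ}_\varepsilon(A)$, fix a threshold $0<\sigma\le\|A\|_F$, and put $R=\|A\|_F^2/\sigma^2$. Let $f$ be a smooth even step function that rises from $0$ at $5\sigma/6$ to $1$ at $7\sigma/6$. The main step of a recommendation system approximates row $i$ of $A\,f(\sqrt{A^\dagger A})$.

Apply Theorem 4 to $A/(2\|A\|_F)$ and $b=A(i,\cdot)^\dagger/\|A(i,\cdot)\|$, with $f$ rescaled accordingly. Here $F=1$ and $D=O(\sqrt R)$. We obtain the row to error $\nu\|A(i,\cdot)\|$ in time $O(R^2\log(2/\delta)/\nu^2)$, provided $\varepsilon\le\tau\nu/R$. The corresponding step in [LG23, Section 6.5] requires $\varepsilon=O(\nu/R^2)$ and takes time $\tilde O(R^8/\nu^6)$.

## 7 Optimality of the Noise Thresholds

**Theorem 3 (formal statement).** *Fix an even $d\ge2$, and fix $\phi\ge1$, $\mu\in(0,1/2]$ and $\eta\in(0,1/3]$. Let $\mathfrak p(x)=\cos(d\arcsin x)$, which is an even polynomial of degree $d$. On $n\times n$ inputs with $\|v^\star\|=\mu$ and oversampling parameter $\phi$, the following bounds hold as $n\to\infty$.*

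- *(i) Under total variation error $14\eta\mu/(\phi d^2)$, Approximation requires $\Omega(n)$ accesses.*
- *(ii) Under Hellinger error $20\eta\mu/(\sqrt\phi\,d)$, both tasks require $\Omega(n^{1/3})$ accesses, even if $\|A\|^2\le1/2$.*
- *(iii) Under total variation error $80\eta\mu^2/(\phi d^2)$, Sampling requires $\Omega(n)$ accesses.*

*For Approximation, the count includes the accesses needed to answer two queries to $v$.*

*Proof.* Let $e_1,\dots,e_n$ be the standard basis. We always take $\bar b=\sqrt\phi\,b$. Samplers are exact unless stated otherwise.

**The instances for (i) and (ii).** Put
$$\mu_\pm=\mu\Big(\sqrt{1-9\eta^2/4}\pm3\eta/2\Big).$$
These numbers lie in $[0,1/\sqrt2]$ and satisfy $\mu_+^2+\mu_-^2=2\mu^2$ and $\mu_+-\mu_-=3\eta\mu$.

Let $\theta_0=\arccos(\mu_+)/d$ and $\theta_1=\arccos(\mu_-)/d$. Both lie in $[\frac\pi{4d},\frac\pi{2d}]$, and $\theta_1-\theta_0\le3\sqrt2\,\eta\mu/d$. The numbers $\lambda_0=\sin^2\theta_0$ and $\lambda_1=\sin^2\theta_1$ therefore satisfy
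$$\frac1{4d^2}\le\lambda_0<\lambda_1\le\frac12,\qquad\Delta:=\lambda_1-\lambda_0=\sin(\theta_1+\theta_0)\sin(\theta_1-\theta_0)\le\frac{14\eta\mu}{d^2}.$$

Choose integers $N\ge1$ and $k\ge0$ such that $\omega=\sqrt{\Delta/N}$ satisfies $k\omega^2\le\lambda_0$. Let $c\in\{1,2\}$ be a secret bit. The first four rows of $A$ are
$$\sqrt{\lambda_0-k\omega^2}\;e_j^{\mathsf T}\quad(j=1,2),\qquad\sqrt{(1-\lambda_0-\lambda_1)/2}\;e_j^{\mathsf T}\quad(j=3,4).$$
There are also two groups of *hidden rows*: $k+N$ copies of $\omega e_c^{\mathsf T}$ and $k$ copies of $\omega e_{3-c}^{\mathsf T}$. They occupy uniformly random distinct positions among the remaining rows. All other rows are zero. We obtain $\bar A$ by increasing entry $(3,3)$ until $\|\bar A\|_F^2=\phi$.

Then $\|A\|_F=1$ and $\|A\|^2\le1/2$. For $b=(e_1+e_2)/\sqrt2$ we get
$$v^\star=(\mu_-e_c+\mu_+e_{3-c})/\sqrt2,\qquad\|v^\star\|=\mu.$$
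The two possible targets are at distance $3\eta\mu>2\eta\mu$. Their distributions $p_{v^\star}$ are at total variation distance
$$\frac{\mu_+^2-\mu_-^2}{2\mu^2}\ge\frac{3\eta}{\sqrt2}>2.1\eta.$$
An algorithm for either task therefore distinguishes $c=1$ from $c=2$ with advantage at least $0.1\eta$.

**Part (i).** Take $k=0$ and $N=1$. The single hidden row has probability $\Delta/\phi$ under $q$. Let $\tilde q$ move this mass to row $1$. All answers are then independent of $c$ until the algorithm names the hidden row. With $Q$ accesses, this happens with probability at most $Q/(n-4)$.

**Part (ii).** Take $N=\lceil n^{2/3}\rceil$ and $k=\lfloor\lambda_0/\omega^2\rfloor=\Theta(n^{2/3})$. Under $q$ the two groups have masses $\bar q\pm\Delta/(2\phi)$, where
$$\bar q=(k+N/2)\,\omega^2/\phi\ge\lambda_0/\phi.$$
Let $\tilde q$ give each group mass $\bar q$, spread uniformly over its rows. The squared Hellinger distance is at most
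$$\frac{2(\Delta/(2\phi))^2}{\bar q}\le\frac{\Delta^2}{2\phi\lambda_0}\le\frac{392\,\eta^2\mu^2}{\phi d^2}.$$

Call a position beyond the first four *fresh* if the algorithm has neither named it nor received it. Reveal the positions of the hidden rows only when needed. The probability that some hidden row is sampled twice, or that a fresh position named by the algorithm holds a hidden row, is
$$O\big(Q^2/k+Q(k+N)/n\big).$$
Until one of these events occurs, the execution can be coupled with an experiment that does not depend on $c$. In that experiment, each fresh position named by the algorithm holds a zero row. Each sampled hidden row has a uniformly random fresh position and equals $\omega e_1^{\mathsf T}$ or $\omega e_2^{\mathsf T}$ with equal probability. The advantage is thus $o(1)$ when $Q=o(n^{1/3})$.

**Part (iii).** Here we hide a column. Choose $J$ uniformly in $\{3,\dots,n\}$, and put
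$$b=e_1,\qquad w=\mu\big(\sqrt{1-2\eta}\,e_1+\sqrt{2\eta}\,e_J\big),\qquad z=e_1-w,\qquad u=z/\|z\|.$$
Since $\|z\|^2=1-2w(1)+\mu^2\le2z(1)$, the number $1-\|z\|^2/z(1)$ lies in $[-1,1)$. It therefore equals $\mathfrak p(\sigma)$ for some $0<\sigma\le\sin(\pi/d)$.

Let $A$ have the two nonzero rows
$$\big(\sqrt{1-\sigma^2}\,e_2\pm\sigma u\big)^{\mathsf T}/\sqrt2.$$
Then $A^\dagger A=(1-\sigma^2)e_2e_2^{\mathsf T}+\sigma^2uu^{\mathsf T}$ has trace $1$. Since $\mathfrak p(0)=1$,
$$v^\star=e_1-(1-\mathfrak p(\sigma))\,u(1)\,u=e_1-z=w.$$

Obtain $\bar A$ by increasing the entries of these two rows in column $2$ until each row has squared norm $\phi/2$. Since $\|z\|\ge1/2$, the probability of column $J$ in either row is
$$\frac{\sigma^2u(J)^2}\phi\le\frac{\pi^2}{d^2}\cdot\frac{8\eta\mu^2}\phi\le\frac{80\eta\mu^2}{\phi d^2}.$$
Let both row samplers move this mass to column $1$.

All answers are now independent of $J$ until column $J$ is queried. An algorithm making $Q$ accesses thus outputs $J$ with probability at most $(Q+1)/(n-2)$. On the other hand $p_{v^\star}(J)=2\eta$, so a correct algorithm outputs $J$ with probability at least $\eta$. Hence $Q\ge\eta(n-2)-1$. ∎
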